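# A LIMITED MEMORY SELF ADAPTIVE METHOD FOR SPLIT BILEVEL VARIATIONAL INEQUALITIES, AND THE MEMORY–RATE TRADE-OFF FOR THE SPLIT CONSTRAINT

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We study the split bilevel variational inequality problem in real Hilbert spaces. Its split constraint is $Ax\in F(T)$, where $A$ is bounded and linear and $T$ is directed and possibly multivalued. Given a bound $R$ on the distance to a solution, the usual self adaptive stepsize reduces the residual of this constraint to $R\|A\|/\sqrt n$ in $n$ steps. We consider all deterministic methods that store $k$ directions and move, with arbitrary adaptive coefficients, along these and the image of the current residual under $A^*$. If $A$ has rank at least $k+2$, their optimal worst-case residual is asymptotically exactly $R\,\sigma_{k+1}(A)/\sqrt n$, where $\sigma_{k+1}$ is the $(k+1)$st singular value. We also determine the optimal residual for all $k$ and $n$, up to absolute constant factors in the residual, the memory and the number of steps. The lower bounds need multivalued $T$ only against methods that repeat a query point. The exact constant is attained by an explicit method that uses no spectral information. Under the usual assumptions and with slowly vanishing upper-level steps, this method converges strongly to the solution of the bilevel problem.

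*Key words and phrases:* Bilevel variational inequality; Split fixed point problem; Self adaptive stepsize; Inertial method; Limited memory; Singular values.

2020 *Mathematics Subject Classification.* 47J25, 47H09, 65K15, 90C60.

## 1. INTRODUCTION

Let $H_1$ and $H_2$ be real Hilbert spaces, let $C\subset H_1$ be nonempty, closed and convex, and let $F_1:H_1\to H_1$. We write $VI(F_1,C)$ for the set of $x\in C$ with $\langle F_1x,y-x\rangle\ge0$ for all $y\in C$. In a split problem, the image of $x$ under a bounded linear operator $A:H_1\to H_2$ has to satisfy a second condition. Such problems go back to Censor and Elfving [5], and to Censor, Gibali and Reich [6] for variational inequalities. Building on Maingé [15], Minh, Van and Anh [17] considered the Split Bilevel Variational Inequality Problem (SBVIP): find

$$p\in\Gamma:=\{x\in VI(F_1,C):Ax\in F(T)\}\quad\text{with}\quad\langle F_2p,x-p\rangle\ge0\quad\forall x\in\Gamma. \tag{1.1}$$

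Here $F_1$ is pseudomonotone, $F_2$ is strongly monotone, and $F(T)$ is the fixed point set of a mapping $T$ on $H_2$.

The method of [17] needs $\|A\|$. For directed $T$, Akutsah, Narain, Kasali, Oyewole and Mebawondu [1] removed this requirement and added an inertial term. Their treatment of the split constraint is based on the self adaptive step of [13, 8], whose basic form is

$$r_n=Ax_n-T(Ax_n),\qquad x_{n+1}=x_n-\frac{\|r_n\|^2}{\|A^*r_n\|^2}A^*r_n. \tag{1.2}$$

Each such step lowers $\|x_n-p\|^2$ by at least $\|r_n\|^2/\|A\|^2$. Hence $\|x_1-p\|\le R$ implies

$$\min_{i\le n}\|r_i\|\le R\|A\|/\sqrt n. \tag{1.3}$$

**Remark 1.1.** The operator norm has left the algorithm (1.2), but it still governs the rate (1.3). This is wasteful when $A$ has only a few large singular values, as is typical in inverse problems.

**Remark 1.2.** Adaptive stepsizes and inertia are motivated in [1], and throughout this literature, by speed. A convergence theorem does not tell us how much speed they can provide.

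We answer the question in Remark 1.2 for the split constraint. Inertial terms, conjugate directions and anchors are all ways of storing directions. Let $E_k(n)$ be the best worst-case residual after $n$ steps among methods that store $k$ directions (Definition 2.3). The worst case is taken over multivalued directed mappings, and the coefficients of a method may depend on $A$ and on the entire history. We prove that

$$\lim_{n\to\infty}\sqrt n\,E_k(n)=R\,\sigma_{k+1}(A)\qquad\text{whenever }\operatorname{rank}A\ge k+2. \tag{1.4}$$

Thus no stepsize rule alone improves (1.3) asymptotically, and each stored direction removes exactly one singular value.

We also prove two-sided bounds for all $A$, $k$ and $n$. When $\sigma_j(A)\asymp j^{-s}$ with $s>0$, they give

$$E_k(n)\asymp R\,\min\{k+1,n\}^{-s}\,n^{-1/2}. \tag{1.5}$$

The upper bound in (1.4) comes from an explicit method that uses one product with $A$ and one with $A^*$ per iteration. It needs $R$, but no norm, singular value or Lipschitz constant. Under Assumption 3.1 it converges strongly to the solution of (1.1). It keeps the rate in (1.4) while doing so if $R$ also bounds $\|F_2p\|/\alpha$, where $\alpha$ is the modulus of strong monotonicity.

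The closest earlier work comes from convex optimization. Oracle complexity without a memory parameter is classical [18], and recent results treat all dimensions [19] and small feasible sets [4]. Bubeck and Lee [3] run cutting plane methods in the span of all past gradients and ask how many gradients should be kept. Liu et al. [12] exploit eigenvalue decay for quadratics and for functions with smooth Hessians, whereas a directed mapping need not even be continuous. Sketched online Newton methods [14] have regret bounds involving a discarded spectral tail, and our Lemma 4.2 is an estimate of that kind. The lower bounds in [16, 2, 26] concern algorithms in $\mathbb R^d$ with a limited number of bits. Our model counts directions and leaves scalar memory unlimited, so neither model contains the other. To our knowledge, (1.4) and the dependence on $k$ in (1.5) are new.

Section 2 contains definitions and auxiliary results. The method is stated in Section 3 and analyzed in Section 4. Section 5 proves the trade-off, Section 6 gives examples, and Section 7 concludes.

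## 2. PRELIMINARIES

We write $\rightharpoonup$ for weak convergence, $(u\otimes u)x=\langle u,x\rangle u$, and $\|x\|_M^2=\langle Mx,x\rangle$ for positive definite $M$. Determinants are taken only of finite rank perturbations of $I$. We often use

$$\det(M+a\otimes a)=(1+\langle M^{-1}a,a\rangle)\det M. \tag{2.1}$$

Throughout, $A\ne0$.

**Definition 2.1.** An operator $F$ on $H_1$ is *pseudomonotone* if $\langle Fy,x-y\rangle\ge0$ implies $\langle Fx,x-y\rangle\ge0$. It is *$\alpha$-strongly monotone* if $\langle Fx-Fy,x-y\rangle\ge\alpha\|x-y\|^2$ for all $x,y$, where $\alpha>0$.

Let $T$ assign a nonempty set $Ty\subset H_2$ to each $y\in H_2$, and put $F(T)=\{q:q\in Tq\}$. We call $T$ *directed* if

$$\langle r,y-q\rangle\ge\|r\|^2\qquad\forall y\in H_2,\ r\in y-Ty,\ q\in F(T). \tag{2.2}$$

We call $T$ *demiclosed at zero* if $y_n\rightharpoonup y$, $r_n\in y_n-Ty_n$ and $r_n\to0$ imply $y\in F(T)$.

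For single-valued $T$ these are the notions used in [1]. If $T$ is directed, then $F(T)$ is exactly the set of $q$ satisfying all the inequalities (2.2), as one sees by taking $y=q$. It is therefore closed and convex.

**Definition 2.2.** The *singular values* of $A$ are

$$\sigma_j=\sup_{\dim X=j}\ \min_{x\in X,\ \|x\|=1}\|Ax\|,$$

where $X$ runs over subspaces of $H_1$, and $\sigma_j=0$ for $j>\dim H_1$. We also put

$$\eta_n=\sup_{j\ge1}\ e^{-n/j}(\sigma_1\cdots\sigma_j)^{1/j}.$$

No compactness is assumed. The numbers $\eta_n$ are the usual expression for entropy numbers of diagonal operators [9], but we use only their definition.

**Definition 2.3.** Fix $A$, $x_1\in H_1$, $R>0$ and an integer $k\ge0$. A *method of memory $k$* starts from $\mathcal L_1=\{x_1\}$. At step $i$ it chooses a point $x_i\in\mathcal L_i$ and receives some $r_i\in Ax_i-T(Ax_i)$. It then chooses an affine subspace

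$$\mathcal L_{i+1}\subset\mathcal L_i+\mathbb R A^*r_i,\qquad\dim\mathcal L_{i+1}\le k.$$

Its choices are arbitrary functions of $A$, $x_1$, $R$, the number $n$ of steps and all answers received so far. We define

$$E_k(n)=\inf_{\text{methods}}\ \sup\ \min_{i\le n}\|r_i\|.$$

The supremum runs over all directed $T$, demiclosed at zero, such that $Ap\in F(T)$ for some $p$ with $\|p-x_1\|\le R$, and over all admissible answers.

Iteration (1.2) has memory $0$, whatever stepsize is used. A $k$-step inertial method has memory $k$: take the affine hull of its last $k+1$ iterates. Anchoring at $x_1$ adds one to the memory. For example, the method of [1] has memory $2$ when $F_1=0$, $C=H_1$, $F_2=I$, its inertial mappings are the identity, and it starts at the origin.

**Lemma 2.1** ([7]). *If $F_1$ is continuous and pseudomonotone, then $x\in C$ belongs to $VI(F_1,C)$ if and only if $\langle F_1v,v-x\rangle\ge0$ for all $v\in C$.*

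**Lemma 2.2** ([20]). *Let $V_n\ge0$, $t_n\in(0,1)$, $\sum t_n=\infty$ and $V_{n+1}\le(1-t_n)V_n+t_nd_n$. Suppose that $\limsup_j d_{n_j}\le0$ for every subsequence with $\liminf_j(V_{n_j+1}-V_{n_j})\ge0$. Then $V_n\to0$.*

The next facts are standard consequences of the min–max principle, the polar decomposition and the spectral theorem.

**Lemma 2.3.**

(a) *$A$ and $A^*$ have the same singular values.*

(b) *The singular values $s_j$ of the restriction of $A$ to a finite-dimensional subspace satisfy $s_j\le\sigma_j$. The subspace can be chosen so that any finite number of them are arbitrarily close to the $\sigma_j$.*

(c) *Let $0<s<\sigma_j$, and let $X_s$ be the spectral subspace of $(A^*A)^{1/2}$ for $[s,\infty)$. Then $\dim X_s\ge j$ and $A^*A(X_s)=X_s$. Moreover, $\|Ah\|\ge s\|P_{X_s}h\|$ for $h\in H_1$, and $\|A^*u\|\ge s\|u\|$ for $u\in A(X_s)$.*

## 3. PROPOSED ALGORITHM

**Assumption 3.1. Condition A.**

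1. $T$ is directed and demiclosed at zero, and $\Gamma\neq\emptyset$.
2. $F_1$ is pseudomonotone and $L_1$-Lipschitz on $H_1$. If $z_n\in C$ and $z_n\rightharpoonup z$, then $\|F_1z\|\le\liminf\|F_1z_n\|$.
3. $F_2$ is $\alpha$-strongly monotone and $L_2$-Lipschitz on $H_1$.

These are the hypotheses on the problem in [1], except that $T$ may be multivalued. The set $\Gamma$ is closed and convex, so (1.1) has a unique solution $p$.

**Condition B.**

1. A number $R>0$ with $\|x_1-p\|\le R$ is given.
2. $\beta_n>0$, $\sum\beta_n=\infty$ and $n\beta_n\to0$. An example is $\beta_n=1/(n\log(n+2))$.

For a positive semidefinite operator $G$ of finite rank on $H_2$, put $M(G)=I+A^*GA$.

**Algorithm 3.2.** Choose $k\ge0$, $x_1\in H_1$, $\lambda_1>0$ and $\mu\in(0,1)$. Set $G_1=0$ and $\theta_n=n^{-3/4}$, and write $M_n=M(G_n)$.

**Step 1.** Take $r_n\in Ax_n-T(Ax_n)$. If $r_n=0$, set $y_n=x_n$ and $G_n^+=G_n$. Otherwise compute

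$$u_n=\frac{r_n}{\|r_n\|},\qquad a_n=A^*u_n,\qquad\nu_n=\langle M_n^{-1}a_n,a_n\rangle^{1/2},\qquad y_n=x_n-\frac{\|r_n\|}{\nu_n^2}M_n^{-1}a_n,$$

$$\omega_n=\min\left\{\theta_n,\ \frac{2\|r_n\|}{\nu_n^2\,\|a_n\|\,(R+\|y_n-x_1\|)}\right\},\qquad G_n^+=G_n+\omega_n\,u_n\otimes u_n. \tag{3.1}$$

**Step 2.** If $\operatorname{rank}G_n^+\le k$, set $\bar G_n=G_n^+$. Otherwise let $w_n$ minimize $\|A^*w\|/\|w\|$ over the nonzero vectors in the range of $G_n^+$. Scale it so that $\langle(G_n^+)^{-1}w_n,w_n\rangle=1$, with the inverse taken on that range, and set $\bar G_n=G_n^+-w_n\otimes w_n$. In both cases put

$$\bar M_n=M(\bar G_n),\qquad G_{n+1}=\frac{\theta_{n+1}}{\theta_n}\bar G_n.$$

**Step 3.** Compute $z_n=P_C(y_n-\lambda_nF_1y_n)$, $b_n=y_n-z_n-\lambda_n(F_1y_n-F_1z_n)$ and

$$v_n=y_n-\frac{\max\{\langle y_n-z_n,b_n\rangle,0\}}{\langle\bar M_n^{-1}b_n,b_n\rangle}\bar M_n^{-1}b_n,\qquad\lambda_{n+1}=\min\left\{\lambda_n,\frac{\mu\|y_n-z_n\|}{\|F_1y_n-F_1z_n\|}\right\}.$$

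Here $v_n=y_n$ if $b_n=0$, and $\lambda_{n+1}=\lambda_n$ if $F_1y_n=F_1z_n$.

**Step 4.** Set $x_{n+1}=v_n-\beta_nM_{n+1}^{-1}F_2v_n$.

**Remark 3.1.**

1. The algorithm is well defined. If $r_n\ne0$, then (2.2) gives $\langle a_n,x_n-p\rangle\ge\|r_n\|$, so $0<\nu_n\le\|a_n\|\le\|A\|$. The scaling of $w_n$ makes $\bar G_n$ positive semidefinite of rank $k$.
2. One stores $G_n=\sum_{j\le k}g_j\otimes g_j$ through the pairs $(g_j,A^*g_j)$. The inverses follow from the Woodbury formula, and Step 2 is an eigenvalue problem of order $k+1$. The only products with $A$ and $A^*$ are $Ax_n$ and $A^*u_n$.
3. For $k=0$, Step 1 is (1.2). For $k\ge1$, the update (3.1) is a space dilation in the sense of Shor [21], and Step 2 discards the lowest Ritz vector, as in thick restarting [24]. Steps 3 and 4 are variable metric forms of the projection and contraction step [10] and the hybrid steepest descent step [25] used in [1].

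## 4. CONVERGENCE ANALYSIS

Assumption 3.1 is in force unless stated otherwise. Put

$$V_n=\|x_n-p\|_{M_n}^2,\qquad\Delta_n=\|y_n-x_n\|_{M_n}^2+\|v_n-y_n\|_{\bar M_n}^2.$$

All the metrics dominate the original one. If $r_n\ne0$, then

$$\Delta_n\ge\|r_n\|^2/\nu_n^2\ge\|r_n\|^2/\|A\|^2. \tag{4.1}$$

The first lemma shows that enlarging the metric does not spoil the usual descent.

**Lemma 4.1.** *We have $\|y_n-p\|^2\le V_n$ and $\|v_n-p\|_{\bar M_n}^2\le V_n-\Delta_n$.*

*Proof.* Suppose $r_n\ne0$, and let $s=\langle a_n,y_n-p\rangle=\langle a_n,x_n-p\rangle-\|r_n\|$. By (2.2) and Condition B,

$$0\le s\le\|a_n\|(R+\|y_n-x_1\|).$$

Hence (3.1) gives $\omega_ns^2\le2\|r_n\|s/\nu_n^2$. Therefore

$$V_n-\|y_n-x_n\|_{M_n}^2=\|y_n-p\|_{M_n}^2+\frac{2\|r_n\|s}{\nu_n^2}\ge\|y_n-p\|_{M(G_n^+)}^2\ge\|y_n-p\|_{\bar M_n}^2.$$

The inequality between the outer terms is trivial if $r_n=0$.

The characterization of $P_C$ gives $\langle y_n-\lambda_nF_1y_n-z_n,z_n-p\rangle\ge0$, and Lemma 2.1 gives $\langle F_1z_n,z_n-p\rangle\ge0$. Thus $p$ belongs to

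$$D_n=\{x:\langle b_n,x-z_n\rangle\le0\}.$$

Since $v_n$ is the projection of $y_n$ onto $D_n$ in the metric $\bar M_n$,

$$\|v_n-p\|_{\bar M_n}^2\le\|y_n-p\|_{\bar M_n}^2-\|v_n-y_n\|_{\bar M_n}^2.$$

Both claims follow. ∎

The second lemma shows that, on average, $\sigma_{k+1}$ can replace $\|A\|$ as a bound for $\nu_n$.

**Lemma 4.2.** *Let $\sigma>0$ satisfy $\sigma_{k+1}\le\sigma\le\|A\|$, and let $\mathcal I_n=\{i\le n:r_i\ne0,\ \omega_i=\theta_i\}$. Then*

$$\sum_{i\in\mathcal I_n}\nu_i^2\le Q_n:=\sigma^2n+2k\log\frac{\|A\|}{\sigma}\;n^{3/4}+2\|A\|^4n^{1/4}.$$

*Proof.* Define $\Psi(G)=\log\det M(G)-\sigma^2\operatorname{tr}G$. We follow $\Psi$ through one iteration.

If $r_i\ne0$, then (2.1) gives $\Psi(G_i^+)-\Psi(G_i)=\log(1+\omega_i\nu_i^2)-\sigma^2\omega_i$. Since $\log(1+t)\ge t-t^2/2$ for $t\ge0$,

$$\frac{\Psi(G_i^+)-\Psi(G_i)}{\theta_i}\ge\begin{cases}\nu_i^2-\frac12\theta_i\|A\|^4-\sigma^2,&i\in\mathcal I_n,\\-\sigma^2,&i\notin\mathcal I_n.\end{cases}$$

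If Step 2 removes a vector, then the range of $G_i^+$ has dimension $k+1$. Lemma 2.3(a) gives $\|A^*w_i\|\le\sigma\|w_i\|$, so

$$\Psi(G_i^+)-\Psi(\bar G_i)=\log\left(1+\langle\bar M_i^{-1}A^*w_i,A^*w_i\rangle\right)-\sigma^2\|w_i\|^2\le0.$$

The function $t\mapsto\Psi(t\bar G_i)$ is concave and vanishes at $0$. Hence $\Psi(G_{i+1})/\theta_{i+1}\ge\Psi(\bar G_i)/\theta_i$.

Summing these inequalities and using $\sum_{i\le n}\theta_i\le4n^{1/4}$, we obtain

$$\sum_{i\in\mathcal I_n}\nu_i^2\le\sigma^2n+2\|A\|^4n^{1/4}+n^{3/4}\,\Psi(\bar G_n).$$

Finally, $\det M(G)=\det(I+G^{1/2}AA^*G^{1/2})\le\det(I+\|A\|^2G)$. Each of the at most $k$ nonzero eigenvalues $g$ of $\bar G_n$ satisfies

$$\log(1+\|A\|^2g)-\sigma^2g\le\log\frac{\|A\|^2}{\sigma^2}+\log(1+\sigma^2g)-\sigma^2g\le2\log\frac{\|A\|}{\sigma}.$$

Thus $\Psi(\bar G_n)\le2k\log(\|A\|/\sigma)$. ∎

**Lemma 4.3.** *Let $R'\ge\|F_2p\|/\alpha$ and $c_n=\beta_n(\alpha-2L_2^2\beta_n)$. There is an $n_0$, depending only on $\alpha$, $L_2$ and $\{\beta_n\}$, such that for $n\ge n_0$*

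$$V_{n+1}\le(1-\alpha\beta_n)(V_n-\Delta_n)+2\beta_n\langle F_2p,p-v_n\rangle+2\beta_n^2\|F_2p\|^2, \tag{4.2}$$

$$V_{n+1}\le(1-c_n)(V_n-\Delta_n)+\alpha\beta_n(1+2\alpha\beta_n)R'^2. \tag{4.3}$$

*Moreover, $V_n\le\bar V_n$ for a sequence $\bar V_n\to R'^2$ that depends only on $R,R',\alpha,L_2$ and $\{\beta_n\}$.*

*Proof.* Put $d=v_n-p$. Expanding Step 4 and using $M_{n+1}^{-1}\preceq I$ and Condition A(3), we get

$$V_{n+1}\le\|d\|_{M_{n+1}}^2-2\beta_n(\alpha-L_2^2\beta_n)\|d\|^2-2\beta_n\langle F_2p,d\rangle+2\beta_n^2\|F_2p\|^2. \tag{4.4}$$

Let $\phi_n=\theta_{n+1}/\theta_n$. Then $M_{n+1}=\phi_n\bar M_n+(1-\phi_n)I$. For $0\le c\le1-\phi_n$, Lemma 4.1 therefore gives

$$\|d\|_{M_{n+1}}^2-c\|d\|^2\le(1-c)\|d\|_{\bar M_n}^2\le(1-c)(V_n-\Delta_n). \tag{4.5}$$

Since $n(1-\phi_n)\to3/4$ and $n\beta_n\to0$, we can choose $n_0$ so that $2L_2^2\beta_n<\alpha$ and $\alpha\beta_n\le1-\phi_n$ for $n\ge n_0$.

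Now (4.4) and (4.5) with $c=\alpha\beta_n$ yield (4.2). For (4.3), use $-2\langle F_2p,d\rangle\le\alpha\|d\|^2+\alpha R'^2$ and take $c=c_n$.

By (4.4), $V_1,\dots,V_{n_0}$ are bounded in terms of the listed quantities. Beyond $n_0$, define $\bar V_n$ by equality in (4.3) with $\Delta_n$ omitted. Then $\bar V_n\to R'^2$, because $\sum c_n=\infty$ and $\alpha\beta_n(1+2\alpha\beta_n)/c_n\to1$. ∎

**Theorem 4.4.** *Under Assumption 3.1, the sequence generated by Algorithm 3.2 converges strongly to the solution $p$ of (1.1).*

*Proof.* The sequences $\{V_n\}$, $\{x_n\}$, $\{y_n\}$ and $\{v_n\}$ are bounded by Lemmas 4.1 and 4.3. The sequence $\{\lambda_n\}$ decreases to a limit which is at least $\min\{\lambda_1,\mu/L_1\}$. So for a fixed $\mu'\in(\mu,1)$ and all large $n$, we have $\lambda_n\|F_1y_n-F_1z_n\|\le\mu'\|y_n-z_n\|$. It follows that

$$\|v_n-y_n\|\ge\operatorname{dist}(y_n,D_n)\ge\frac{1-\mu'}{1+\mu'}\|y_n-z_n\|. \tag{4.6}$$

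We apply Lemma 2.2 to (4.2). Take a subsequence along which $\liminf(V_{n+1}-V_n)\ge0$. All limits below are along this subsequence. By (4.2), $\Delta_n\to0$. Hence $x_n-y_n$, $v_n-y_n$, $r_n$ and $y_n-z_n$ tend to zero, the last two by (4.1) and (4.6).

Pass to a further subsequence that realizes $\limsup\langle F_2p,p-v_n\rangle$ and satisfies $v_n\rightharpoonup x^*$. Then $x^*\in C$, and demiclosedness gives $Ax^*\in F(T)$.

To show that $x^*\in VI(F_1,C)$, we argue as in [1, Lemma 4.4]. We may assume $F_1x^*\ne0$, so that $\liminf\|F_1z_n\|>0$. Fix $v\in C$. The characterization of $P_C$ and the Lipschitz property give

$$\delta_n:=\max\{0,\langle F_1z_n,z_n-v\rangle\}\to0.$$

The points $q_n=v+\delta_nF_1z_n/\|F_1z_n\|^2$ converge strongly to $v$ and satisfy $\langle F_1z_n,q_n-z_n\rangle\ge0$. By pseudomonotonicity, $\langle F_1q_n,q_n-z_n\rangle\ge0$. In the limit, $\langle F_1v,v-x^*\rangle\ge0$, and Lemma 2.1 applies.

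Thus $x^*\in\Gamma$, and $\limsup\langle F_2p,p-v_n\rangle=\langle F_2p,p-x^*\rangle\le0$. Lemma 2.2 gives $\|x_n-p\|^2\le V_n\to0$. ∎

**Theorem 4.5.**

(a) *Let Assumption 3.1 hold and let $\|F_2p\|\le\alpha R$. There is a sequence $\varepsilon_n\to0$, depending only on $A,k,R,\alpha,L_2$ and $\{\beta_n\}$, such that*

$$\min_{i\le n}\|r_i\|\le\frac{(\sigma_{k+1}+\varepsilon_n)R}{\sqrt n}.$$

(b) *Let Algorithm 3.2 be run with $\beta_n\equiv0$, and let some point of $\Gamma$ lie within distance $R$ of $x_1$. Then, with $Q_n$ as in Lemma 4.2,*

$$\sum_{i\le n}\|r_i\|\le R\sqrt{Q_n}+6R\|A\|^3n^{1/4}.$$

*If $\sigma_{k+1}>0$, the mean residual is therefore at most $R\sigma_{k+1}n^{-1/2}+O(Rn^{-3/4})$, with a constant depending only on $A$ and $k$.*

The extra hypothesis in (a) holds automatically for the nearest point problem, where $F_2x=x-x_1$.

*Proof.* For $i\le n$ with $i\notin\mathcal I_n$, formula (3.1) and Lemma 4.1 give $\|r_i\|\le\frac12\theta_i\|A\|^3(2R+\sqrt{V_i})$. For $i\in\mathcal I_n$ we have $\|r_i\|\le\nu_i\sqrt{\Delta_i}$ by (4.1). The Cauchy–Schwarz inequality and Lemma 4.2 now give

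$$\sum_{i=m}^n\|r_i\|\le\Big(Q_n\sum_{i=m}^n\Delta_i\Big)^{1/2}+2\|A\|^3n^{1/4}\Big(2R+\max_{m\le i\le n}\sqrt{V_i}\Big). \tag{4.7}$$

In case (b), Lemma 4.1 holds with the given point of $\Gamma$ in place of $p$, and it gives $V_{i+1}\le V_i-\Delta_i$. So $V_i\le R^2$ and $\sum\Delta_i\le R^2$. Take $m=1$ in (4.7).

In case (a), fix $\zeta\in(0,1)$ and let $m=\lceil\zeta n\rceil$. Since $i\beta_i\to0$, we have $\sum_{i=m}^n\beta_i\to0$. Summing (4.3) with $R'=R$ yields $\sum_{i=m}^n\Delta_i\le R^2+o(1)$. By (4.7),

$$(1-\zeta)\sqrt n\,\min_{i\le n}\|r_i\|\le R\sigma+o(1).$$

The error term depends only on $\zeta$, $\sigma$ and the quantities listed in (a). Since $\zeta$ may be arbitrarily small and $\sigma$ arbitrarily close to $\sigma_{k+1}$, the claim follows. ∎

## 5. THE TRADE-OFF BETWEEN MEMORY AND RATE

We prove three lower bounds and a second upper bound, and combine them in Theorem 5.6.

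For a lower bound $E_k(n)\ge\varepsilon>0$, it suffices to produce, against any method, answers $r_i$ and a point $p$ with $\|p-x_1\|\le R$ such that

$$\langle r_i,Ax_i-Ap\rangle\ge\|r_i\|^2\ge\varepsilon^2\qquad(i\le n). \tag{5.1}$$

Indeed, let $Ty=\{y-r_i:Ax_i=y\}$ when this set is nonempty, and let $Ty=\{Ap\}$ otherwise. Then $F(T)=\{Ap\}$ and $T$ is directed. Every residual of norm less than $\varepsilon$ equals $y-Ap$, so $T$ is demiclosed at zero. This $T$ is single-valued if the points $Ax_i$ are distinct.

**Lemma 5.1.** *For all $k$ and $n$, $E_k(n)\ge R\sigma_{k+2}/\sqrt n$.*

*Proof.* Let $0<s<\sigma_{k+2}$ and $\varepsilon=sR/\sqrt n$. Choose $p$ with $x_1-p\in X_s$ and $\|x_1-p\|=R$, and take $p$ as the origin. We maintain

$$\mathcal L_i\subset X_s,\qquad\operatorname{dist}(0,\mathcal L_i)^2\ge R^2-(i-1)\varepsilon^2/s^2.$$

Let $i\le n$, and let $w$ be the point of $\mathcal L_i$ nearest to $0$. Then $s\|w\|\ge\varepsilon$. The space

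$$Z=\{u\in A(X_s):A^*u\perp\mathcal L_i-w\}$$

has dimension at least $2$, so its unit sphere is connected. The odd function $u\mapsto\langle A^*u,w\rangle$ is at least $s\|w\|$ at the point of this sphere where $A^*u$ is a positive multiple of $w$. It therefore equals $\varepsilon$ at some unit vector $u\in Z$.

Answer $r_i=\varepsilon u$. Then (5.1) holds, and the squared distance from $0$ to $\mathcal L_i+\mathbb RA^*u$ is

$$\|w\|^2-\varepsilon^2/\|A^*u\|^2\ge\|w\|^2-\varepsilon^2/s^2.\qquad∎$$

The index $k+2$ is one too large for (1.4). To improve it, we trap the method in a slowly tilting hyperplane. Tilting requires $k+2$ dimensions, but a choice of signs makes the last of them asymptotically free of cost.

**Lemma 5.2.** *If $\sigma_{k+2}>0$, then $\liminf_n\sqrt n\,E_k(n)\ge R\sigma_{k+1}$.*

*Proof.* By scaling, let $R=1$. Fix numbers

$$0<\sigma<\sigma_{k+1},\qquad0<s<\min\{\sigma,\sigma_{k+2}\},\qquad K>1,\qquad\zeta>0.$$

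Constants in $O(\cdot)$ depend only on these four numbers, and $\varepsilon>0$ is small.

Choose a subspace $Y\subset X_\sigma$ of dimension $k+1$ and a unit vector $w\in X_s$ orthogonal to $Y$. Take $p=x_1-w$ as the origin, so that $x_1=w$. Starting from $f_1=w$, we construct vectors $f_i\in Y\oplus\mathbb Rw$ such that

$$\mathcal L_i\subset\{x\in X_s:\langle f_i,x\rangle=1\},\qquad\langle f_i,w\rangle\ge1. \tag{5.2}$$

We continue as long as $\|f_i\|\le K$.

*The answer at step $i$.* The linear span of $\mathcal L_i$ has dimension at most $k+1$. So some unit vector $g\in Y\oplus\mathbb Rw$ is orthogonal to it. Choose the sign of $g$ so that $\chi:=\langle g,w\rangle\ge0$, and put $f(t)=f_i+tg$. Then $\langle f(t),\cdot\rangle=1$ on $\mathcal L_i$ for every $t$. In particular $Af(t)\ne0$, and

$$\delta(t)=\operatorname{dist}(Ax_i,\mathbb RAf(t))$$

is continuous.

Suppose that $0\le t\le1$ and $\delta(t)\le\varepsilon$. Then $x_i=\lambda f(t)+h$ with $h\in X_s$ and $\|Ah\|\le\varepsilon$. By Lemma 2.3(c),

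$$\|h\|\le\varepsilon/s,\qquad|\langle h,g\rangle|\le\varepsilon(1/\sigma+\chi/s).$$

Taking inner products of $x_i$ with $f(t)$ and with $g$ gives $\lambda\|f(t)\|^2=1+O(\varepsilon)$ and $\lambda\langle f(t),g\rangle=-\langle h,g\rangle$. Hence

$$|\langle f(t),g\rangle|\le(1+O(\varepsilon))\,\varepsilon\left(\frac1\sigma+\frac\chi s\right)\|f(t)\|^2. \tag{5.3}$$

The right side is $O(\varepsilon)$, while $\langle f(t),g\rangle=\langle f_i,g\rangle+t$. So there is a least $t_i\ge0$ with $\delta(t_i)\ge\varepsilon$, and $t_i=O(\varepsilon)$.

Set $f_{i+1}=f(t_i)$, and let $r_i$ be the component of $Ax_i$ orthogonal to $Af_{i+1}$. Then (5.1) holds. Also $A^*r_i\in X_s$ and $\langle A^*r_i,f_{i+1}\rangle=0$. Thus (5.2) holds at step $i+1$, whichever $\mathcal L_{i+1}$ the method selects.

*The cost of step $i$.* Put $\ell_i=\|f_i\|^{-2}-\|f_{i+1}\|^{-2}$. If $t_i=0$, then $\ell_i=0$. Otherwise $\delta(t_i)=\varepsilon$, so (5.3) bounds $c=\langle f_{i+1},g\rangle$, and

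$$\|f_{i+1}\|^2-\|f_i\|^2=2t_ic-t_i^2\le\min\{c^2,\,2t_i|c|\}.$$

We have $\|f_i\|,\|f_{i+1}\|\ge1$ and $\|f_{i+1}\|/\|f_i\|=1+O(\varepsilon)$. If $\chi\le\zeta$, use the bound $c^2$. If $\chi>\zeta$, use the bound $2t_i|c|$ together with $t_i\le\langle f_{i+1}-f_i,w\rangle/\zeta$. In all cases,

$$\ell_i\le(1+O(\varepsilon))\,\varepsilon^2\left(\frac1\sigma+\frac\zeta s\right)^2+O(\varepsilon)\langle f_{i+1}-f_i,w\rangle.$$

*Summation.* Let $N$ be the first index with $\|f_{N+1}\|>K$, with $N=\infty$ if there is none. If $N$ is finite, then the inner products above telescope to at most $K+1$, and

$$1-K^{-2}\le\sum_{i\le N}\ell_i\le(1+O(\varepsilon))\,N\varepsilon^2\left(\frac1\sigma+\frac\zeta s\right)^2+O(\varepsilon).$$

Given $0<\sigma'<\sigma_{k+1}$, choose the four parameters so that $\sigma'^2(1/\sigma+\zeta/s)^2<1-K^{-2}$. With $\varepsilon=\sigma'/\sqrt n$ we get $N\ge n$ for all large $n$, uniformly over methods. Hence $E_k(n)\ge\sigma'/\sqrt n$ for all large $n$. ∎

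The third lower bound is the classical bisection argument of [18], applied to a box in the range of $A$.

**Lemma 5.3.** *For all $k$ and $n$, $E_k(n)\ge R\eta_n/(11\sqrt n)$.*

*Proof.* Fix $j\le n$ with $\sigma_j>0$. By Lemma 2.3(b), the image under $A$ of the ball of radius $R$ about $x_1$ contains a $j$-dimensional rectangular box with half-widths $s_lR/\sqrt j$, where the $s_l$ are arbitrarily close to the $\sigma_l$. Put

$$\varepsilon=\tfrac14e^{-n/j}(s_1\cdots s_j)^{1/j}R/\sqrt j.$$

At each step take a longest axis of the current box, with half-width $h$. Orient its unit vector $u$ so that $\langle u,Ax_i-o\rangle\ge0$, where $o$ is the center of the box. Answer $r_i=\varepsilon u$, and keep the part of the box where $\langle u,\cdot-o\rangle\le-\varepsilon$.

If $h\ge4\varepsilon$, this keeps a fraction at least $3/8>1/e$ of the volume. By induction, the geometric mean of the half-widths stays at least $4\varepsilon$ for $n$ steps. Any point of the last box can serve as $Ap$ in (5.1). So

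$$E_k(n)\ge\frac{R}{4\sqrt n}\max_{j\le n}e^{-n/j}(\sigma_1\cdots\sigma_j)^{1/j}.$$

In the definition of $\eta_n$, each term with $j>n$ is at most $e$ times the term with $j=n$. Since $4e<11$, the claim follows. ∎

Theorem 4.5 is sharp for fixed $k$ and large $n$. To cover all $k$ and $n$ we need a second method. It adapts the method of inscribed ellipsoids of Tarasov, Khachiyan and Erlikh [22] to Hilbert spaces. Deleting cuts of small weight is an idea of Vaidya [23], and a quadratic regularization of the potential appears in [11]. The additional device here is a moving anchor, which absorbs cuts so that only $O(k)$ of them have to be kept.

Let $c\in H_1$, and let $J$ index finitely many pairs $(a_i,\xi_i)\in(H_1\setminus\{0\})\times\mathbb R$. Problem $P(c,J)$ is to minimize

$$\Phi_c(x,S)=\|x-c\|^2+\operatorname{tr}(S-I)-\log\det S$$

subject to

$$\langle a_i,x\rangle+\|a_i\|_S\le\xi_i\qquad(i\in J).$$

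Here $x\in H_1$, and $S$ is positive definite with $S-I$ of finite rank. Denote the optimal value by $\varphi(c,J)$. All instances below are strictly feasible.

On a finite-dimensional subspace containing $c$ and the $a_i$, this is a strictly convex program in $(x,S^{1/2})$ with compact sublevel sets. Let $(x,S)$ be its solution and put $\hat a_i=a_i/\|a_i\|_S$. The Karush–Kuhn–Tucker conditions give multipliers $\pi_i\ge0$, zero on inactive constraints, with

$$x=c-\sum_i\pi_i\hat a_i,\qquad S^{-1}=I+\sum_i\pi_i\,\hat a_i\otimes\hat a_i. \tag{5.4}$$

These conditions persist when the subspace is enlarged. So $(x,S)$ solves $P(c,J)$ in $H_1$, and every pair $(x',S')$ satisfies

$$\Phi_c(x',S')\ge\varphi(c,J)-2\sum_i\pi_i\frac{\langle a_i,x'\rangle+\|a_i\|_{S'}-\xi_i}{\|a_i\|_S}. \tag{5.5}$$

The next lemma adapts the volume argument of [22]. Put $\kappa=2\log(9/8)>0.23$.

**Lemma 5.4.** *Let $(x,S)$ solve $P(c,J)$, and let $(x',S')$ be feasible with $\Phi_c(x',S')<\varphi(c,J)+\kappa$. Then for all $a\ne0$,*

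$$\tfrac12\|a\|_S<\|a\|_{S'}<2\|a\|_S,\qquad|\langle a,x'-x\rangle|<\min\{\|a\|_S,\|a\|_{S'}\}.$$

*Proof.* Work in a finite-dimensional subspace containing all the data. Write $S=BB^*$ and $S'=BD^2B^*$, where $D$ is diagonal with entries $d_j>0$. Put $\bar x=(x+x')/2$, $h=(x'-x)/2$ and

$$S_0=BDB^*,\qquad S_1=B\left(\tfrac{I+D}{2}\right)^2B^*,\qquad S_2=S_0+h\otimes h.$$

The pair $(\bar x,S_1)$ is feasible by the triangle inequality. The pair $(\bar x,S_2)$ is feasible because $\xi_i-\langle a_i,\bar x\rangle\ge0$ and

$$\|a_i\|_{S_0}^2\le\|a_i\|_S\|a_i\|_{S'}\le(\xi_i-\langle a_i,\bar x\rangle)^2-\langle a_i,h\rangle^2.$$

Let $\bar\Phi$ be the mean of $\Phi_c(x,S)$ and $\Phi_c(x',S')$. Both $S_0$ and $S_1$ are at most $(S+S')/2$. Also, $\|\bar x-c\|^2+\|h\|^2$ is the mean of $\|x-c\|^2$ and $\|x'-c\|^2$. Therefore

$$\Phi_c(\bar x,S_1)\le\bar\Phi-\sum_j\log\frac{(1+d_j)^2}{4d_j},\qquad\Phi_c(\bar x,S_2)\le\bar\Phi-\log\left(1+\langle S_0^{-1}h,h\rangle\right).$$

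Both left sides are at least $\varphi(c,J)>\bar\Phi-\log(9/8)$. The first inequality thus forces $1/2<d_j<2$ for every $j$, which proves the first claim. The second forces $\langle S_0^{-1}h,h\rangle<1/8$, so $\langle a,x'-x\rangle^2<\frac12\|a\|_{S_0}^2$. Since $S_0\preceq2S$ and $S_0\preceq2S'$, the second claim follows. ∎

**Lemma 5.5.** *For all $k$ and $n$, $E_{60k}(25n)\le6R\max\{\sigma_{k+1},\eta_n\}/\sqrt n$.*

*Proof.* Rescale both spaces by the same factor so that $R=\sqrt n$. Put $t=\max\{\sigma_{k+1},\eta_n\}>0$. The definition of $\eta_n$ gives

$$\sum_{j:\,\sigma_j>t}\log(\sigma_j/t)\le n. \tag{5.6}$$

Start with $c=x_1$ and $J=\emptyset$. Below, $(x,S)$ and $\pi_i$ always refer to the current problem $P(c,J)$. One round has three parts.

1. *Cut.* Query $x$ and receive $r$. If $\|r\|<6t$, stop. Otherwise add the pair $a=A^*r/\|r\|$, $\xi=\langle a,x\rangle$ to $J$.
2. *Shift.* While some active constraint has $\|a_i\|_S\le2t$, replace $c$ by $c-\hat a_i/10$.
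3. *Delete.* If $|J|>60k$, remove a constraint with the smallest multiplier.

By (5.4), this is a method of memory $60k$, with $\mathcal L=c+\operatorname{span}\{a_i:i\in J\}$.

Let $p$ satisfy $Ap\in F(T)$ and $\|p-x_1\|\le R$. By (2.2), every stored pair satisfies

$$\langle a_i,p\rangle\le\xi_i-6t. \tag{5.7}$$

We follow the quantity $\Lambda=\|p-c\|^2-\varphi(c,J)$, which initially is at most $n$.

*A lower bound for $\Lambda$.* Let $A_X$ be the restriction of $A$ to $X=\operatorname{span}\{a_i:i\in J\}$, with singular values $s_j\le\sigma_j$. Each $a_i$ is the image of a unit vector under $A_X^*$. Let $S_*$ have the eigenvalue $t^2/s_j^2$ on each right singular vector with $s_j>t$, and let it be the identity on their orthogonal complement. Then $\|a_i\|_{S_*}\le t$, so $(p,S_*)$ is strictly feasible by (5.7). By (5.6), $\Phi_c(p,S_*)\le\|p-c\|^2+2n$. Hence $\Lambda\ge-2n$ at all times.

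*A cut lowers $\Lambda$ by at least $\kappa$.* The new solution $(x',S')$ is feasible for the old problem and satisfies $\langle a,x-x'\rangle\ge\|a\|_{S'}$. Now apply Lemma 5.4.

*A shift lowers $\Lambda$ by at least $1/5$.* The constraint is active and $\|a_i\|_S\le2t$, so (5.7) gives $\langle\hat a_i,x-p\rangle\ge2$. Let $(x',S')$ be the solution after the shift. With $c$ the old anchor, put

$$g=\Phi_c(x',S')-\varphi(c,J)\ge0,\qquad\ell=\langle\hat a_i,x-x'\rangle.$$

The decrease of $\Lambda$ equals

$$g+\tfrac15\langle\hat a_i,x'-p\rangle\ge g+\tfrac15(2-\ell).$$

This is at least $1/5$ if $\ell\le1$. If $\ell>1$, consider the point at fraction $1/\ell$ of the segment from $(x,S^{1/2})$ to $(x',S'^{1/2})$. By Lemma 5.4, its value exceeds $\varphi(c,J)$ by at least $\kappa$. Convexity gives $g\ge\kappa\ell\ge\ell/5$, and the claim follows. In particular, part 2 of each round terminates.

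*A deletion raises $\Lambda$ by at most $4/45$.* Let $\Pi$ be the orthogonal projection onto the first $k$ right singular vectors of $A_X$, or onto $X$ if $\dim X\le k$. Then $\|(I-\Pi)a_i\|\le\sigma_{k+1}\le t$. After part 2, every active constraint therefore has $\|(I-\Pi)\hat a_i\|\le1/2$. Using (5.4), $I-S\preceq I$ and $I-S\preceq S^{-1}-I$, we find

$$\sum_i\pi_i=\operatorname{tr}(I-S)\le k+\sum_i\pi_i\|(I-\Pi)\hat a_i\|^2\le k+\frac14\sum_i\pi_i.$$

So $\sum\pi_i\le4k/3$, and the deleted constraint has $\pi_i<1/45$.

If $\pi_i=0$, then (5.5) shows that $\varphi$ does not change. Otherwise the constraint is active. Relax it to

$$\langle\hat a_i,x'\rangle+\|\hat a_i\|_{S'}\le\langle\hat a_i,x\rangle+3,$$

and let $(x',S')$ solve the relaxed problem. By (5.5), its value is at least $\varphi(c,J)-4\pi_i$. Since $4\pi_i<\kappa$, Lemma 5.4 applies to the relaxed problem with $(x,S)$ as the feasible pair. It gives $\langle\hat a_i,x'-x\rangle<1$ and $\|\hat a_i\|_{S'}<2$. The relaxed constraint is therefore inactive, and by convexity $(x',S')$ remains optimal when it is removed. So $\varphi$ falls by at most $4\pi_i<4/45$.

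Each completed round lowers $\Lambda$ by at least $\kappa-4/45>1/8$. There are thus at most $24n$ completed rounds, and a residual of norm less than $6t$ occurs within $25n$ queries. ∎

**Theorem 5.6.** *Let $A\neq0$ be a bounded linear operator between real Hilbert spaces, and let $E_k(n)$ be as in Definition 2.3.*

(a) *If $\operatorname{rank}A\ge k+2$, then*

$$\lim_{n\to\infty}\sqrt n\,E_k(n)=R\,\sigma_{k+1}.$$

(b) *For all $k\ge0$ and $n\ge1$,*

$$E_k(n)\ge\frac{R\max\{\sigma_{k+2},\,\eta_n/11\}}{\sqrt n},\qquad E_{60k}(25n)\le\frac{6R\max\{\sigma_{k+1},\,\eta_n\}}{\sqrt n}.$$

*Proof.* Run Algorithm 3.2 with $F_1=0$, $C=H_1$ and $\beta_n\equiv0$. Then $x_{n+1}=y_n$, and $M_n^{-1}a_n\in a_n+A^*(\operatorname{ran}G_n)$. So this is a method of memory $k$, with $\mathcal L_n=x_n+A^*(\operatorname{ran}G_n)$. Theorem 4.5(b) and Lemma 5.2 give (a). Lemmas 5.1, 5.3 and 5.5 give (b). ∎

**Remark 5.1.** The lower bounds hold with single-valued $T$ against every method that never evaluates $T$ twice at the same point. We do not claim them for single-valued $T$ against methods that recover discarded directions by repeating queries. They also do not cover methods that generate further directions by extra products with $A^*A$, or narrower classes of mappings such as a fixed metric projection.

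## 6. EXAMPLES

These examples are consequences of Theorem 5.6. No numerical experiments are reported.

**Example 6.1.** Let $(Ax)(t)=\int_0^tx(s)\,ds$ on $L^2[0,1]$. Then $\sigma_j=2/((2j-1)\pi)$, so

$$E_k(n)\sim\frac{2R}{(2k+1)\pi\sqrt n}.$$

At high accuracy, $k$ stored directions divide the worst-case number of iterations by exactly $(2k+1)^2$. One direction gives the factor $9$, and no choice of parameters in a one-step inertial method gives more.

**Example 6.2.** Let $\sigma_j\asymp j^{-s}$ with $s>0$. Stirling's formula gives $(\sigma_1\cdots\sigma_j)^{1/j}\asymp j^{-s}$, and hence $\eta_n\asymp n^{-s}$. Theorem 5.6(b), with (1.3) for $n<25$, yields (1.5) with constants independent of $k$ and $n$. For $0<a\le s$, the rate $n^{-1/2-a}$ is therefore attainable if and only if the memory is at least of order $n^{a/s}$.

**Example 6.3.** Let $A$ have finite rank $d\ge2$. With memory $d-2$, Lemma 5.1 gives $E_{d-2}(n)\ge R\sigma_d/\sqrt n$. Memory beyond $d$ is never needed, since all iterates lie in $x_1+\operatorname{ran}A^*$. Hence

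$$E_d(25n)=E_{60d}(25n)\le6R\|A\|e^{-n/d}.$$

Two additional directions thus change the optimal rate from $n^{-1/2}$ to a linear one.

## 7. CONCLUSION

For a split constraint with a multivalued directed mapping, we determined how much adaptive stepsizes and stored directions can gain in the model of Definition 2.3. If $A$ has rank at least $k+2$, then $k$ directions replace $\|A\|$ by exactly $\sigma_{k+1}(A)$ in the asymptotic worst-case residual. The trade-off for all $k$ and $n$ is determined up to absolute constant factors in the residual, the memory and the number of steps.

Given a bound on the distance to the solution, Algorithm 3.2 attains the sharp constant without spectral information. Under Assumption 3.1 it also converges strongly to the solution of the SBVIP. Our rates concern the residual of the split constraint, and we claim no rate for $\|x_n-p\|$. The corresponding trade-off for a fixed metric projection $T=P_Q$ is not settled here.
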